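\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ftap}{f_{\mathrm{TAP}}}

\title{A Short Proof of the TAP Free Energy for Spherical Linear Regression without Spectral Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Thouless--Anderson--Palmer (TAP) functional corrects mean-field variational inference when the sample size is proportional to the dimension. Yu and Liu (2025) proved that its global maximum gives the free energy of Bayesian linear regression with a spherical prior at every noise level. We give a short proof of their theorem that needs no replica formula, Marchenko--Pastur law, singular value bound or local limit theorem. The TAP functional is a ridge objective plus a scalar function. That same function is the exponent in an exact one-dimensional integral for the averaged Gaussian determinant, so both sides of the TAP formula reduce to the same maximum. Apart from elementary facts, the only input is Gaussian concentration. The proof also recovers, for Gaussian designs, the $O_P(1/p)$ error bound of Liu and Yu (2026).
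\end{abstract}

\section{INTRODUCTION}

Variational inference replaces the normalizing integral of a posterior by an optimization problem. For linear regression in the proportional regime, \citet{krzakala2014} proposed an objective that adds an Onsager term to the mean-field one, in the manner of \citet{tap1977}. This TAP objective need not be concave, so its stationary equations alone do not identify its maximum.

We consider the model
\begin{align}\label{model}
\by=\bx\beta+\sqrt{\Delta}\,\bz,
\end{align}
where $\bx\in\mathbb{R}^{N\times p}$ has i.i.d.\ $\mathcal{N}(0,1/N)$ entries, $\bz\sim\mathcal{N}(0,I_N)$, and $\beta$ follows the uniform law $\pi$ on $\mathbb{S}^{p-1}(\sqrt p)$. The three are independent. The partition function and the free energy are
\begin{align}\label{FE}
\mathcal{Z}_p=\int e^{-\frac{1}{2\Delta}\|\by-\bx b\|^2}\,d\pi(b),
\qquad F_p=\frac1p\ln\mathcal{Z}_p .
\end{align}

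\citet{qiu2023} showed that the TAP maximum approximates $F_p$ when $\Delta$ is large. \citet{yu2025} extended this to all $\Delta>0$ by passing to a Gaussian prior and dominating the TAP functional by a ridge objective. They evaluate the free energy with the replica symmetric formula of \citet{reeves2019}, evaluate the TAP maximum with the Marchenko--Pastur law, and check that the answers agree.

The closest work, and the most direct proof we know, is that of \citet{liu2026}. It dispenses with the replica formula, obtains an error of order $1/p$, and covers more general designs. It compares the two priors through two-sided local estimates for the density of a Gaussian quadratic form, which use a bound on the largest singular value of $\bx$. It then uses the Marchenko--Pastur limits, in closed form, of a log-determinant and a resolvent trace. Both proofs thus rely on the limiting spectrum of the design, which suggests a question:
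\begin{quote}
\emph{Can the TAP formula be derived without computing the spectrum?}
\end{quote}

In this work we show that it can. There are two steps. First, the laws of the data under the two priors have relative entropy at most $1/\Delta$. This one bound compares the free energies and lets us do all remaining calculations with a Gaussian signal. Second, we average the Gaussian determinant over the design. The result is a one-dimensional integral whose exponent is exactly what the TAP functional adds to the ridge objective (Lemma~\ref{lem:identity}). The height of its peak gives the determinant, and the location of its peak gives the norm of the ridge estimator.

Several ingredients are borrowed. The Gaussian reference prior and the ridge upper bound are from \citet{yu2025}. That the gap in this bound is quadratic, and hence of order $1/p$, was observed by \citet{liu2026}. The Onsager term is obtained as an average over the design by \citet{qiu2023}, who pair it with a second moment argument at high temperature. Averaging the Gaussian integral for a determinant is a standard device in physics \citep{edwards1976,livan2018}; see \citet[Section~4.2]{advani2013} for the Wishart case. Concentration of spectral statistics is treated by \citet{guionnet2000}, and the limit of the log-determinant, which we rederive, is the formula of \citet{verdu1999}. Bounding relative entropy after Gaussian smoothing by a coupling is also standard \citep[see, e.g.,][Lemma~11]{lugosi2022}, as is Le Cam's method of contiguity. Our contribution is to combine these into the two steps above.

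Section~2 fixes notation and states the two standard inequalities we use. Section~3 states the theorem, Section~4 proves it, and Section~5 discusses the scope of the argument.

\section{PRELIMINARIES}

Fix $\alpha,\Delta>0$ and assume $\alpha_p:=N/p\to\alpha$. We write $\PP$ for the law of model \eqref{model}, and $\QQ$ for the law of the same model with $\beta\sim\mathcal{N}(0,I_p)$. The notation $V_p=O_\PP(r_p)$ means that $\limsup_p\PP(|V_p|>Kr_p)\to0$ as $K\to\infty$, and likewise for $O_\QQ$. Constants may depend on $\alpha$ and $\Delta$. Throughout, $g\sim\mathcal{N}(0,I_p)$ is independent of $\bx$.

\subsection{TAP Free Energy}

For $\|a\|^2=pq<p$, the TAP functional is
\begin{align}\label{tap}
\ftap(a)=-\frac{1}{2\Delta p}\|\by-\bx a\|^2
-\frac{\alpha}{2}\ln\Big(1+\frac{1-q}{\alpha\Delta}\Big)+\frac12\ln(1-q),
\end{align}
and it equals $-\infty$ when $q=1$. Let $f_p$ be the same functional with $\alpha_p$ in place of $\alpha$. The middle term is uniformly continuous in $(\alpha,q)$ on compact subsets of $(0,\infty)\times[0,1]$, so
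\begin{align}\label{aspect}
\delta_p:=\sup_{\|a\|<\sqrt p}|\ftap(a)-f_p(a)|\longrightarrow0 .
\end{align}
Adding and subtracting $q/2$ gives
\begin{align}\label{split}
f_p(a)=-\frac{H(a)}{p}+\varphi_p\Big(1-\frac{\|a\|^2}{p}\Big),
\end{align}
where, for $a\in\mathbb{R}^p$ and $u>0$,
\begin{align*}
H(a):=\frac{\|\by-\bx a\|^2}{2\Delta}+\frac{\|a\|^2}{2},
\qquad
\varphi_p(u):=\frac{1-u+\ln u}{2}-\frac{\alpha_p}{2}\ln\Big(1+\frac{u}{\alpha_p\Delta}\Big).
\end{align*}

Each term of \eqref{split} is easy to optimize separately. The quadratic $H$ is minimized by the ridge estimator $\hat a:=(\bx^\top\bx+\Delta I_p)^{-1}\bx^\top\by$, and
\begin{align}\label{square}
H(a)=H(\hat a)+\tfrac12(a-\hat a)^\top M(a-\hat a),
\qquad M:=I_p+\bx^\top\bx/\Delta\succeq I_p .
\end{align}
For the scalar term, note that
\begin{align}\label{deriv}
2u\varphi_p'(u)=1-u-\frac{\alpha_pu}{\alpha_p\Delta+u}.
\end{align}
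The right side equals $1$ at $u=0$ and has slope at most $-1$. It therefore has a unique positive zero $u_p$, which is the global maximizer of $\varphi_p$, and
\begin{align}\label{slope}
(u-u_p)^2\le-2u(u-u_p)\varphi_p'(u)\qquad(u>0).
\end{align}
Since $\varphi_p''(u)\ge-1/(2u^2)$, Taylor's theorem gives
\begin{align}\label{taylor}
0\le\varphi_p(u_p)-\varphi_p(u)\le(u-u_p)^2/u_p^2\qquad(u\ge u_p/2).
\end{align}
Clearing the denominator in \eqref{deriv} shows that $u_p\to u_\star>0$, where $u_\star$ is the positive root of $u^2+(\alpha\Delta+\alpha-1)u=\alpha\Delta$. We denote the sum of the two separate optima by
\begin{align}\label{R}
R_p:=-\frac{H(\hat a)}{p}+\varphi_p(u_p).
\end{align}

\subsection{Two Standard Inequalities}

Relative entropy is jointly convex, and it equals $\|v-v'\|^2/(2\Delta)$ between $\mathcal{N}(v,\Delta I_N)$ and $\mathcal{N}(v',\Delta I_N)$. Hence, for any pair of random vectors $(v,v')$ independent of $\bz$,
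\begin{align}\label{KL}
\mathrm{KL}\big(\mathrm{Law}(v+\sqrt\Delta\bz)\,\big\|\,\mathrm{Law}(v'+\sqrt\Delta\bz)\big)
\le\frac{\EE\|v-v'\|^2}{2\Delta}.
\end{align}
We also use Gaussian concentration \citep[Theorem~5.5]{blm2013}: if $G$ is a standard Gaussian vector and $\ell$ is $L$-Lipschitz in the Euclidean norm, then
\begin{align}\label{conc}
\EE\, e^{t(\ell(G)-\EE\ell(G))}\le e^{t^2L^2/2}\qquad(t\in\mathbb{R}).
\end{align}

\section{MAIN RESULT}

The first assertion below is the main theorem of \citet{yu2025}. The second is the Gaussian-design case of the error bound of \citet{liu2026}.

\begin{theorem}\label{thm}
Fix $\alpha>0$ and $\Delta>0$, and let $N/p\to\alpha$ in model \eqref{model}. Then $F_p$ and $\max_{\|a\|\le\sqrt p}\ftap(a)$ both converge in probability to
\begin{align*}
\Phi:=-\frac\alpha2+\frac{1-u_\star+\ln u_\star}{2}-\frac\alpha2\ln\Big(1+\frac{u_\star}{\alpha\Delta}\Big).
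\end{align*}
Moreover, $F_p-\max_{\|a\|\le\sqrt p}f_p(a)=O_\PP(1/p)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:free} and~\ref{lem:max} below show that $F_p$ and $\max f_p$ are both $R_p+O_\PP(1/p)$, and that $R_p\to\Phi$ in probability. By \eqref{aspect}, $\max\ftap$ has the same limit as $\max f_p$.
\end{proof}

The localization of near maximizers in \citet{yu2025} follows by their argument.

\begin{corollary}
Fix $r\ge0$. Uniformly over all $a$ with $\ftap(a)\ge\max\ftap-r$, we have $\|a-\hat a\|^2/p\le2r+o_\PP(1)$.
\end{corollary}

\begin{proof}
For such $a$, equations \eqref{aspect}--\eqref{square} give
$\max f_p-r-2\delta_p\le f_p(a)\le R_p-\|a-\hat a\|^2/(2p)$. Now apply Lemma~\ref{lem:max}.
\end{proof}

\section{PROOF OF THE MAIN RESULT}

\subsection{From the Spherical Prior to the Normal Prior}

Let $\tilde{\mathcal{Z}}_p$ be the integral in \eqref{FE} with $\mathcal{N}(0,I_p)$ in place of $\pi$, evaluated at the same data $(\bx,\by)$.

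\begin{lemma}\label{lem:transfer}
We have $\ln\mathcal{Z}_p-\ln\tilde{\mathcal{Z}}_p=O_\PP(1)$. Furthermore, any sequence of functions of $(\bx,\by)$ that is $O_\QQ(r_p)$ is also $O_\PP(r_p)$.
\end{lemma}

\begin{proof}
Given $\bx$, the density of $\by$ is $(2\pi\Delta)^{-N/2}\mathcal{Z}_p$ under $\PP$ and $(2\pi\Delta)^{-N/2}\tilde{\mathcal{Z}}_p$ under $\QQ$. Thus $\Lambda:=\mathcal{Z}_p/\tilde{\mathcal{Z}}_p>0$ is the likelihood ratio of the data. The vector $\bar g:=\sqrt p\,g/\|g\|$ is uniform on the sphere. Apply \eqref{KL} to $(\bx\bar g,\bx g)$ conditionally on $\bx$, and then use $\EE\,\bx^\top\bx=I_p$:
\begin{align*}
\EE_\PP\ln\Lambda
\le\frac{\EE\|\bx(\bar g-g)\|^2}{2\Delta}
=\frac{\EE(\|g\|-\sqrt p)^2}{2\Delta}
\le\frac{\EE(\|g\|^2-p)^2}{2\Delta p}
=\frac1\Delta .
\end{align*}
Since $|\ln\Lambda|\le\ln\Lambda+2/\Lambda$ and $\EE_\PP[1/\Lambda]=1$, we get $\EE_\PP|\ln\Lambda|\le2+1/\Delta$. This proves the first claim. For any event $A$ determined by $(\bx,\by)$ and any $t>0$, splitting on $\{\Lambda\le e^t\}$ gives
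\begin{align*}
\PP(A)\le e^t\,\QQ(A)+\frac{2+1/\Delta}{t}.
\end{align*}
For the second claim, take $A=\{|V_p|>Kr_p\}$ with $V_p=O_\QQ(r_p)$, and let $p$, $K$ and $t$ tend to infinity in that order.
\end{proof}

\subsection{The Ridge Solution}

Set $D:=(\det M)^{-1/2}$. By \eqref{square},
\begin{align}\label{ZG}
\tilde{\mathcal{Z}}_p=(2\pi)^{-p/2}\int e^{-H(b)}\,db=D\,e^{-H(\hat a)} .
\end{align}
Under $\QQ$, the posterior density of $\beta$ is proportional to $e^{-H}$. So the error $w:=\beta-\hat a$ has law $\mathcal{N}(0,M^{-1})$ given $(\bx,\by)$. Write $U:=\|w\|^2/p$.

\begin{lemma}\label{lem:ridge}
We have $H(\hat a)/p=\alpha_p/2+O_\QQ(p^{-1/2})$ and $1-\|\hat a\|^2/p=U+O_\QQ(p^{-1/2})$.
\end{lemma}

\begin{proof}
Taking $a=\beta$ in \eqref{square} gives $2H(\hat a)=\|\bz\|^2+\|\beta\|^2-w^\top Mw$. Under $\QQ$, the three quadratic forms on the right are chi-square variables with $N$, $p$ and $p$ degrees of freedom. This proves the first claim, and shows that $\EE_\QQ[2H(\hat a)]=N$. Since $M^{-1}\preceq I_p$, conditioning on the data gives
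\begin{align*}
\EE_\QQ\langle\hat a,w\rangle^2\le\EE_\QQ\|\hat a\|^2\le\EE_\QQ[2H(\hat a)]=N .
\end{align*}
Hence $\|\hat a\|^2+\|w\|^2=\|\beta\|^2-2\langle\hat a,w\rangle=p+O_\QQ(\sqrt p)$.
\end{proof}

\subsection{Asymptotics of the Free Energy}

It remains to find $D$ and $U$. One identity determines both.

\begin{lemma}\label{lem:identity}
Let $c_p:=(p/(2e))^{p/2}/\Gamma(p/2)$. For every measurable $h\ge0$,
\begin{align}\label{identity}
\EE_\QQ[D\,h(U)]=c_p\int_0^\infty h(u)\,e^{p\varphi_p(u)}\,\frac{du}{u}.
\end{align}
\end{lemma}

\begin{proof}
The density of $\mathcal{N}(0,M^{-1})$ with respect to $\mathcal{N}(0,I_p)$ is $b\mapsto D^{-1}e^{-\|\bx b\|^2/(2\Delta)}$. Given $g$, the entries of $\bx g$ are i.i.d.\ $\mathcal{N}(0,\|g\|^2/N)$. These two facts give
\begin{align*}
\EE_\QQ[D\,h(U)]
=\EE\Big[e^{-\|\bx g\|^2/(2\Delta)}\,h\big(\|g\|^2/p\big)\Big]
=\EE\Big[\Big(1+\frac{\|g\|^2}{N\Delta}\Big)^{-N/2}h\big(\|g\|^2/p\big)\Big].
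\end{align*}
Finally, $\|g\|^2/p$ has density $c_p\,u^{-1}e^{p(1-u+\ln u)/2}$.
\end{proof}

\begin{lemma}\label{lem:peak}
We have $\ln D=p\varphi_p(u_p)+O_\QQ(1)$ and $U=u_p+O_\QQ(p^{-1/2})$.
\end{lemma}

\begin{proof}
We first estimate the integral in \eqref{identity}. The function $e^{p\varphi_p}$ vanishes at $0$ and decays exponentially at infinity. By \eqref{slope} and integration by parts,
\begin{align}\label{ibp}
\int_0^\infty(u-u_p)^2e^{p\varphi_p}\frac{du}{u}
\le-2\int_0^\infty(u-u_p)\varphi_p'\,e^{p\varphi_p}\,du
=\frac2p\int_0^\infty e^{p\varphi_p}\,du
\le\frac2p\int_0^\infty e^{p\varphi_p}\frac{du}{u}.
\end{align}
The last step holds because $1/u-1\ge2\varphi_p'(u)$ by \eqref{deriv}, while $\int_0^\infty\varphi_p'e^{p\varphi_p}du=0$. By \eqref{ibp} and Chebyshev's inequality, the interval $|u-u_p|\le2/\sqrt p$ carries at least half of the mass of $e^{p\varphi_p}du/u$. On this interval, for large $p$, we have $\ln u=O(1)$, and $p\varphi_p(u)=p\varphi_p(u_p)+O(1)$ by \eqref{taylor}. The interval has length $4/\sqrt p$, and $c_p\sim\sqrt{p/(4\pi)}$ by Stirling's formula. So \eqref{identity} and \eqref{ibp} give
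\begin{align}\label{annealed}
\ln\EE D=p\varphi_p(u_p)+O(1),
\qquad
\EE_\QQ\Big[\frac{D}{\EE D}\,(U-u_p)^2\Big]\le\frac2p .
\end{align}

Next we compare $D$ with $\EE D$. The gradient of $\ln D$ in $\bx$ is $-\bx(\bx^\top\bx+\Delta I_p)^{-1}$. This matrix has at most $N$ nonzero singular values, each of the form $s/(s^2+\Delta)\le1/(2\sqrt\Delta)$. Its Frobenius norm is thus at most $\sqrt N/(2\sqrt\Delta)$, so $\ln D$ is a $1/(2\sqrt\Delta)$-Lipschitz function of the standard Gaussian matrix $\sqrt N\bx$. Multiplying the cases $t=\pm1$ of \eqref{conc} gives
\begin{align*}
\EE[D]\;\EE[1/D]\le e^{1/(4\Delta)} .
\end{align*}
By Markov's inequality, $D/\EE D$ and its reciprocal are both $O_\QQ(1)$. The two claims now follow from the two parts of \eqref{annealed}.
\end{proof}

\begin{lemma}\label{lem:free}
We have $F_p=R_p+O_\PP(1/p)$, and $R_p\to\Phi$ in $\PP$-probability.
\end{lemma}

\begin{proof}
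By \eqref{ZG} and Lemma~\ref{lem:peak}, $\ln\tilde{\mathcal{Z}}_p=pR_p+O_\QQ(1)$. By Lemma~\ref{lem:ridge}, $R_p=-\alpha_p/2+\varphi_p(u_p)+O_\QQ(p^{-1/2})$, and the deterministic part tends to $\Phi$. Both errors are functions of $(\bx,\by)$. Lemma~\ref{lem:transfer} carries them over to $\PP$ and replaces $\ln\tilde{\mathcal{Z}}_p$ by $\ln\mathcal{Z}_p$.
\end{proof}

\subsection{Global Maximum}

The ridge estimator optimizes the first term of \eqref{split} exactly. The preceding lemmas show that it nearly optimizes the second.

\begin{lemma}\label{lem:max}
We have $\max_{\|a\|\le\sqrt p}f_p(a)=R_p+O_\PP(1/p)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:ridge} and~\ref{lem:peak}, $\hat u:=1-\|\hat a\|^2/p=u_p+O_\QQ(p^{-1/2})$. Since $u_p\to u_\star>0$, the event $\hat u\ge u_p/2$ has $\QQ$-probability tending to one. On this event $\|\hat a\|<\sqrt p$, and \eqref{split}, \eqref{taylor} and \eqref{R} give
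\begin{align*}
R_p\;\ge\;\max_{\|a\|\le\sqrt p}f_p(a)\;\ge\;f_p(\hat a)\;\ge\;R_p-\frac{(\hat u-u_p)^2}{u_p^2}.
\end{align*}
Hence $R_p-\max f_p=O_\QQ(1/p)$. This difference is a function of $(\bx,\by)$, so it is $O_\PP(1/p)$ by Lemma~\ref{lem:transfer}.
\end{proof}

With Lemmas~\ref{lem:free} and~\ref{lem:max} established, Theorem~\ref{thm} is proved.

\section{CONCLUSION}

The free energy and the TAP maximum share the ridge term $-H(\hat a)/p$, and identity \eqref{identity} shows that their remaining terms come from maximizing the same function $\varphi_p$. No condition on the temperature arises, because the log-determinant has a dimension-free Lipschitz constant for every $\Delta>0$.

The Gaussian law of the design is used only in Lemmas~\ref{lem:identity} and~\ref{lem:peak}. Our proof does not recover the results of \citet{liu2026} on other designs or on the geometry of the posterior. It also leaves open the case of non-Gaussian product priors, for which the coupling behind Lemma~\ref{lem:transfer} is unavailable.

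\end{document}
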